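# On the Limits of Greedy Oblique Decision Trees for Classes Separated by a Gap

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider decision trees grown top-down with exactly optimal linear splits, for data in $[-1,1]^d$ whose two classes lie at distance at least $\eta$. Mannor and Meir showed that such a gap makes linear classifiers weak learners, and observed that this yields guarantees for oblique trees. We determine how far these guarantees can be improved. For fixed $d\ge2$, small $\eta$, and the Gini, entropy or square-root criterion, the worst-case error of the best-first tree after $t$ splits is $t^{-\Theta(\eta^d)}$, up to constant factors. In particular, there is a planar distribution for which $O(1/\eta)$ leaves give zero error, while every greedy tree needs $\exp(\Omega(\eta^{-2}))$ leaves to reach error $1/20$. For greedy procedures with local stopping and tie-breaking rules, the best attainable worst-case expected error from $m$ examples is $m^{-\Theta(\eta^d)}$, up to a factor polynomial in $\eta$. These procedures need exponentially many examples for an accuracy that AdaBoost, with the same weak learners, reaches with polynomially many.

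**Key words:** Boosting, Weak learner, Oblique decision tree, Geometric discrepancy

**Running head:** On the limits of greedy oblique trees

## 1 Introduction

Kearns and Mansour [KM96] showed that the standard top-down algorithms for growing decision trees are boosting algorithms. If a split with advantage $\gamma$ is always available, then $(1/\epsilon)^{O(1/\gamma^2)}$ splits under their square-root criterion bring the error below $\epsilon$. They obtained weaker bounds for the entropy and Gini criteria.

Mannor and Meir [MM00] gave a geometric reason for an advantage to exist. Using geometric discrepancy, they proved that linear classifiers are weak learners when oppositely labeled points are separated by a *gap* $\eta$. They drew consequences for AdaBoost and, through [KM96], for trees with oblique splits.

In dimension $d$, the advantage guaranteed by a gap has order $\eta^{(d+1)/2}$ (see Section 3). This route therefore gives at best a tree of size $(1/\epsilon)^{O(\eta^{-d-1})}$. The bound looks very wasteful, since a fixed grid with $O(\eta^{-d})$ cells makes no errors at all. One might expect an algorithm that finds the best hyperplane at every node to need only polynomially many leaves, at least in the plane.

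We prove that exactly one power of $\eta$ can be saved in the exponent. For every fixed $d\geq 2$, small $\eta$ and $\epsilon\le1/20$, the worst-case size is $(1/\epsilon)^{\Theta(\eta^{-d})}$ for all three criteria. The main contribution is the lower bound. We construct a distribution on which, at exponentially many nodes, the best hyperplane merely cuts the problem into two affine copies of itself with slightly altered class proportions. The construction survives sampling, and gives a corresponding lower bound on generalization error for procedures with local stopping and tie-breaking rules.

Several earlier works are close to ours. Kearns and Mansour observed that trees need size exponential in $1/\gamma^2$ for general weak learners. In that setting no small tree need exist, and the available splits can be chosen to suit the example. Blanc, Lange and Tan [BLT20] proved that greedy trees can be much larger than optimal ones, for coordinate splits on Boolean cubes of growing dimension. Cattaneo, Chandak and Klusowski [CCK24] gave upper bounds for greedy oblique regression trees, which decay like the inverse of the depth unless further assumptions are made. In our lower bounds the dimension is fixed, every halfspace is available, and the weak learning assumption holds at every node.

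Section 2 describes the algorithms, and Section 3 collects two facts about discrepancy. Section 4 presents the construction and the theorems, and Section 5 lists open questions. The longer proofs appear in the appendices.

Throughout, $c$ and $C$ denote positive constants that depend only on $d$ and the splitting criterion, and may change from line to line. We always assume $0<\eta\le\eta_0$, where $\eta_0$ is a sufficiently small constant of the same kind. Halfspaces may be open or closed.

## 2 Decision Trees and Weak Learners

**Definition 1** *A distribution $\mathcal D$ on $[-1,1]^d\times\{\pm1\}$ has gap $\eta$ if its positive and negative examples are carried by two sets at Euclidean distance at least $\eta$.*

We write $\mathcal D_\pm(B)=\mathcal D(B\times\{\pm1\})$, and $\mathrm{err}_{\mathcal D}(T)$ for the misclassification probability of a tree $T$. Splits are chosen using a criterion $G$.

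**Assumption 2.1** *$G$ is continuous on $[0,1]$, vanishes at $0$ and $1$, and is twice continuously differentiable on $(0,1)$. For some $\kappa\in[0,2)$,*
$$c\,(q(1-q))^{-\kappa}\le -G''(q)\le C\,(q(1-q))^{-\kappa}.$$

The Gini index $4q(1-q)$, the binary entropy and the square-root criterion $2\sqrt{q(1-q)}$ have $\kappa=0$, $1$ and $3/2$, respectively.

Each node of a tree has a convex cell $R\subseteq[-1,1]^d$. Put $p_\pm=\mathcal D_\pm(R)$ and $q=p_+/(p_++p_-)$. Suppose both classes are present, and that a halfspace contains a fraction $a$ of the positive mass and a fraction $b$ of the negative mass in $R$. Its *gain* is $(p_++p_-)\Delta_q(a,b)$, where
$$\Delta_q(a,b)=G(q)-wG\Big(\frac{qa}{w}\Big)-(1-w)G\Big(\frac{q(1-a)}{1-w}\Big),\qquad w=qa+(1-q)b .$$
The map $(p,p')\mapsto(p+p')G(p/(p+p'))$ is concave, so $\Delta_q$ is convex in $(a,b)$. The gains of all splits in a tree sum to at most $\max G$.

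**Definition 2** *A finite tree is* greedy *for $\mathcal D$ if every internal node contains both classes and is split by a halfspace of maximal gain, and every leaf is labeled by majority. The* best-first *algorithm repeatedly splits a leaf with the largest available gain, and halts if all leaves are pure.*

A greedy tree may be grown in any order and pruned in any way. Whenever we run the best-first algorithm, we assume that the maxima are attained. This is true for finite samples and for the distributions constructed below.

The following lemma relates the gain to the advantage $|a-b|$. Estimates of this type go back to [KM96].

**Lemma 2.1** *With $V=q(1-q)$ and $0<w<1$,*
$$c\,V^{2-\kappa}(a-b)^2\le\Delta_q(a,b)\le C\,V^{2-\kappa}\frac{(a-b)^2}{w(1-w)} .$$

**Proof** The proportions of positives in the two children are $q_1=q+V(a-b)/w$ and $q_0=q-V(a-b)/(1-w)$. Taylor's formula gives
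$$\Delta_q=V^2(a-b)^2\Big(\frac{J(q_1)}{w}+\frac{J(q_0)}{1-w}\Big),\qquad J(p)=\int_0^1(1-t)\,|G''(q+t(p-q))|\,dt .$$
At $x=q+t(p-q)$, concavity gives $x(1-x)\ge(1-t)V$. Since $\kappa<2$, this implies $J(p)\le CV^{-\kappa}$. For one of the two children, $x(1-x)\le V$ along the whole segment from $q$ to $q_i$, and then $J(q_i)\ge cV^{-\kappa}$. □

## 3 Tools from Geometric Discrepancy

The first lemma is a version of the weak learning guarantee of [MM00] that does not involve the sample size. It follows from the usual Fourier argument. Closely related statements appear in [AGHM23] for grids, and in [MSX24] as a Sobolev embedding.

**Lemma 3.1** *Let $1\le k\le d$. Let $P_\pm$ be probability measures on the ball of radius $\sqrt d$ in $\mathbb R^k$, carried by sets $X^\pm$ at distance at least $\eta$. Then some halfspace $A$ satisfies $|P_+(A)-P_-(A)|\ge c\,\eta^{(k+1)/2}$.*

**Proof** Put $\nu=P_+-P_-$. For a unit vector $e$, the function $t\mapsto\nu\{x:e\cdot x\le t\}$ vanishes for $|t|>\sqrt d$, and has Fourier transform $\hat\nu(re)/(ir)$. Plancherel's theorem and polar coordinates give
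$$\int|\hat\nu(\zeta)|^2|\zeta|^{-k-1}d\zeta\le C\sup_A\nu(A)^2 .$$
Convolve the indicator of the $\eta/2$-neighborhood of $X^+$ with a fixed smooth probability density scaled to have support of radius $\eta/4$. The resulting function $f$ equals $1$ on $X^+$ and $0$ on $X^-$. The indicator has bounded $L^2$ norm, so $\int|\hat f|^2|\zeta|^{k+1}d\zeta\le C\eta^{-k-1}$. By Cauchy–Schwarz,
$$1=\int f\,d\nu\le C\eta^{-(k+1)/2}\sup_A|\nu(A)|. \qquad\square$$

Applied to a grid, the next result shows that this exponent is optimal. For $k=1$ one simply alternates the colors.

**Lemma 3.2 ([Mat95])** *Any $N$ points in $\mathbb R^k$ can be colored with $\pm1$ so that the sum of the colors in every halfspace has absolute value at most $C_kN^{1/2-1/(2k)}$.*

## 4 On the size of greedy trees

We first describe the idea of the construction.

**Example 1** Take about $1/\eta$ equally spaced, equally weighted vertical segments in the plane, with alternating labels. Vertical splits solve the problem, but each has advantage only $O(\eta)$. Now let every binary digit of the height be an independent hint about the label, with bias a large multiple of $\eta$. The horizontal bisection reads one hint, and has a larger advantage than any vertical split. Each half then presents the same problem again.

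This is not yet a counterexample. Cutting off an outermost segment has gain of order $\eta$, which beats the gain of order $\eta^2$ from the bisection. Moreover, a tilted line can use the hints and the horizontal position together. We remove the first difficulty by tapering the weights toward the boundary. We remove the second by alternating the signs of the hints, which makes the bisection a sharp maximum. □

Write points as $(x,z)$, with $x\in[-1,1]^{d-1}$ and *height* $z\in[0,1]$. For an affine function $f$ of $x$, let $\|f\|$ be the maximum of $|f|$ on $[-1,1]^{d-1}$. Let $\mathbf 1_x$ denote the unit mass at $x$, and $e_1$ the first coordinate vector.

**Lemma 4.1** *There are a number $\delta=C\eta^{d/2}$ and probability measures $u^\circ_\pm$ with the following properties. Their supports and the points $e_1,-e_1$ are pairwise disjoint parts of a grid of spacing at least $\eta$ in $[-1,1]^{d-1}$. For $0\le r\le\eta^d$, let*
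$$u_\pm=(1-r)u_\pm^\circ+r\mathbf 1_{\pm e_1}\qquad\text{or}\qquad u_\pm=(1-r)u_\pm^\circ+r\mathbf 1_{\mp e_1},\tag{1}$$
*and put $u=(u_++u_-)/2$. Then every halfspace $H$ and every affine function $f$ satisfy*
$$|u_+(H)-u_-(H)|\le\delta\sqrt{\min\{u(H),1-u(H)\}},\tag{2}$$
$$u\{x:|f(x)|\ge\|f\|/4\}\ge c.\tag{3}$$

The parameter $r$ is needed only in Section 4.2.

We turn to the heights. Fix $0<\beta\le1/10$. If $z$ has binary digits $z_1,z_2,\dots$, put
$$S_n(z)=\sum_{j=1}^n(-1)^{j-1+z_j}.$$
Let $\mu_\pm$ be the probability measure on $[0,1]$ under which these summands are independent with mean $\pm\beta$. Both the reflection $z\mapsto1-z$ and the deletion of the first digit exchange $\mu_+$ and $\mu_-$. Hence the pair is *self-similar*: if we condition on a dyadic interval of depth $j$ and map it affinely onto $[0,1]$, reversing orientation when $j$ is odd, we recover $\mu_\pm$.

Let $F_\pm$ be the distribution functions of $\mu_\pm$, and set
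$$M=\frac{F_++F_-}{2},\qquad\varphi(t)=M(\tfrac12+t)-\tfrac12\quad(t\ge0),\qquad\lambda=\frac{\sqrt{1-\beta^2}}{2}.$$
A dyadic interval of depth $n$ is *balanced* if $|S_j|<\lfloor1/(2\beta)\rfloor$ on it for all $j\le n$.

**Lemma 4.2** *The measures $\mu_\pm$ have the following properties, with constants independent of $\beta$.*

1. *$0\le F_+-F_-\le\beta\,(1-2|M-\frac12|)$.*
2. *$\lambda^j\le\varphi(2^{-j})\le2\lambda^j$ for $j\ge1$, and $\varphi(t/4)\ge c\,\varphi(t)$ for $t\geq0$.*
3. *If $I$ is balanced of depth $n$, then $\lambda^n/\sqrt3\le\mu_\pm(I)\le\sqrt3\lambda^n$. If $t$ is its midpoint or an endpoint and $N>n$, then $\mu_\pm([t-2^{-N},t+2^{-N}])\le4\lambda^N$.*
4. *The number $B_n$ of balanced intervals of depth $n$ satisfies $B_n\lambda^n\ge e^{-9\beta^2n}$.*
5. *For every $t\ge1$ there is a depth at which, after any $t$ or fewer balanced intervals are discarded, the remaining ones satisfy $\sum_I\min\{\mu_+(I),\mu_-(I)\}\ge\frac15t^{-15\beta^2}$.*

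Our distribution gives each label probability $1/2$, and has class-conditional laws
$$P_\pm=u_\pm\times\mu_\pm.\tag{4}$$
It has gap $\eta$. Its label depends only on the grid point $x$, so a tree with $C\eta^{-(d-1)}$ leaves classifies it perfectly.

Let $A_*=\{z<\frac12\}$, and let $A_f$ denote $\{z<\frac12+f(x)\}$ or its closure. Every halfspace is vertical (independent of $z$), or is some $A_f$, or is the complement of one. The key lemma says that $A_*$ beats its competitors, even if the distribution is slightly perturbed.

**Lemma 4.3** *There is a constant $K$ such that the following holds for $\beta=K\delta$. Let $q\in[\frac15,\frac45]$, and let $Q_\pm$ be probability measures with*
$$|Q_\pm(A)-P_\pm(A)|\le\delta^2\quad\text{for every halfspace }A.\tag{5}$$
*At a node with positive proportion $q$ and class-conditional laws $Q_\pm$, the gain of $A_*$ strictly exceeds that of every vertical halfspace. It also strictly exceeds the gain of every $A_f$, $f\ne0$, for which*
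$$\big|(Q_\pm-P_\pm)(A_f)-(Q_\pm-P_\pm)(A_*)\big|\le\delta\,\varphi(\|f\|).\tag{6}$$

From now on $\beta=K\delta$, so that $\beta^2$ is a constant multiple of $\eta^d$.

### 4.1 Main Theorem

**Theorem 4.1** *Let $d\ge2$, let $G$ satisfy Assumption 2.1, and let $0<\eta\le\eta_0$.*

1. *For every distribution $\mathcal D$ with gap $\eta$, the tree $T$ produced by $t\ge1$ steps of the best-first algorithm satisfies*
$$\mathrm{err}_{\mathcal D}(T)\le C\,t^{-c\eta^d}.$$
2. *There is a distribution $\mathcal D$ with gap $\eta$, classified perfectly by a tree with at most $C\eta^{-(d-1)}$ leaves, such that for all $t\geq1$ every greedy tree $T$ with at most $t$ splits satisfies*
$$\mathrm{err}_{\mathcal D}(T)\ge\tfrac1{10}\,t^{-C\eta^d}.$$

**Remark 1** For $\epsilon\le1/20$, the worst-case number of best-first splits needed to reach error $\epsilon$ is therefore $(1/\epsilon)^{\Theta(\eta^{-d})}$. On the distribution of part 2, no finite greedy tree has zero error.

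**Remark 2** The exponent is $d$ rather than $d+1$ because a tree with many leaves has mostly thin cells. Inside a thin cell the problem is effectively $(d-1)$-dimensional, and the guaranteed advantage rises to order $\eta^{d/2}$. Part 2 shows that one dimension is all the algorithm can count on removing.

### 4.2 Application to generalization

We now grow the tree from $m$ independent examples. Theorem 4.1 does not settle this case, since the algorithm may continue until it fits the sample exactly.

**Definition 3** *A* local procedure *is a measurable rule that builds a greedy tree for the empirical distribution, subject to two conditions.*

1. *Ties between optimal partitions of the examples in a node are broken by a fixed ordering of the partitions of their index set.*
2. *All other decisions at a node depend only on $m$, the depth, and the indexed examples in that node. These decisions are whether to split, which halfspace realizes the chosen partition, and how to label a tied leaf.*

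This allows fully grown trees, depth limits, stopping by node size or by gain, and cost-complexity pruning with a preassigned penalty.

**Theorem 4.2** *Let $d$, $G$ and $\eta$ be as in Theorem 4.1, and let $m\ge1$.*

1. *A local procedure that splits a node exactly when its maximal empirical gain exceeds $m^{-1/2}$ satisfies $\mathbf E\,\mathrm{err}_{\mathcal D}(T)\le Cm^{-c\eta^d}$ for every $\mathcal D$ with gap $\eta$.*
2. *For every local procedure there is a distribution $\mathcal D$ with gap $\eta$, which may depend on $m$, such that*
$$\mathbf E\,\mathrm{err}_{\mathcal D}(T)\ge c\,\eta^{5d}\,m^{-C\eta^d}.$$

**Remark 3** To guarantee expected error $\epsilon\le\eta^{6d}$, a local procedure thus needs $(1/\epsilon)^{\Omega(\eta^{-d})}$ examples. In contrast, Lemma 3.1 and the reduction to symmetric weights in [MM00, Lemma 4.1] give AdaBoost an advantage $c\eta^{(d+1)/2}$ in every round. By [SFBL98], it then needs only a number of examples polynomial in $1/\eta$ and $1/\epsilon$. The two applications in [MM00] are therefore exponentially far apart.

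## 5 Conclusions

A gap between the classes makes greedy oblique trees converge at a polynomial rate, and in the worst case the exponent of that rate has order exactly $\eta^d$. The obstruction appears already in the plane, without label noise, and for all three standard criteria. It comes from the greedy choice itself, since a small perfect tree exists and every split is optimized exactly.

Several questions remain. Our distributions are supported on segments, and we do not know whether the exponent changes when the density is bounded above and below on a regular support. Theorem 4.2 does not cover rules that use the sample globally, such as pruning tuned by cross-validation. Finally, we have not studied how the constants depend on $d$.

## Appendix

### A Proof of Lemma 4.1

Let $k$ be a power of two with $1/(2\eta)<k\le1/\eta$, and let $\Gamma=(\mathbb Z/k)^{d-1}\cap(-1,1)^{d-1}$. Divide $\Gamma$ into shells
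$$\Gamma_j=\{x\in\Gamma:2^{-j}\le1-\|x\|_\infty<2^{1-j}\},\qquad j\ge0 .$$
Let $\pi$ be the probability measure that gives mass $2^{-j(d-1)}/Z$ to each point of $\Gamma_j$. The normalizer $Z$ has order $k^{d-1}$. Color each shell separately by Lemma 3.2, with discrepancy at most $Ck^{(d-2)/2}$. Let $\pi_\pm$ be the restrictions of $\pi$ to the two colors.

Let $H$ be a halfspace meeting $\Gamma$, and let $j$ be the least index for which it contains a point $x\in\Gamma_j$. Summing over the shells gives
$$|\pi_+(H)-\pi_-(H)|\le C\,2^{-j(d-1)}k^{-d/2}.$$
There are at least $(k2^{-j-1})^{d-1}$ grid points $x+y$ with $\|y\|_\infty\le2^{-j-1}$, and each has mass at least $2^{-(j+1)(d-1)}/Z$. The halfspace $H$ contains at least one member of each pair $x\pm y$. Thus $\pi(H)\ge c\,2^{-2j(d-1)}$, and
$$|\pi_+(H)-\pi_-(H)|\le C\eta^{d/2}\sqrt{\pi(H)}.$$

In particular $\pi_\pm(\Gamma)=\frac12+O(\eta^{d/2})$. Set $u^\circ_\pm=\pi_\pm/\pi_\pm(\Gamma)$. Then
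$$|u^\circ_+(H)-u^\circ_-(H)|\le C\eta^{d/2}\sqrt{\pi(H)},\qquad \pi\le Cu.$$
The two extra atoms contribute at most $r$ to $|u_+(H)-u_-(H)|$. They contribute only if $u(H)\ge r/2$, in which case $r\le\sqrt{2\eta^du(H)}$. Hence $|u_+(H)-u_-(H)|\le\delta\sqrt{u(H)}$ for a suitable $\delta=C\eta^{d/2}$. Applying this also to the complement of $H$ proves (2).

For (3), write $f=f_0+\sum_i f_ix_i$, where we may assume $f_0\ge0$. Then $\|f\|=f_0+\sum_i|f_i|$. We have $f\ge\|f\|/4$ on a box where $|x_i|\in[\frac14,\frac12]$ and $f_ix_i\geq0$ for all $i$. Such a box contains at least $(k/4)^{d-1}$ points of $\Gamma_1$. □

### B Proof of Lemma 4.2

Put $\rho=(1+\beta)/(1-\beta)$ and $h=\lfloor1/(2\beta)\rfloor$. Then $h\ge5$, $h\geq0.4/\beta$, $\rho\le11/9$ and $\rho^h\le3$. A dyadic interval of depth $n$ has mass
$$\mu_\pm(I)=\lambda^n\rho^{\pm S_n/2}.\tag{7}$$

*Part 1.* Both sides are continuous and invariant under $t\mapsto1-t$. The claim is trivial outside $(0,1)$, so we may induct on the denominator of a dyadic rational $t\le\frac12$. For such $t$,
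$$F_+(t)=\tfrac{1+\beta}2F_-(2t),\qquad F_-(t)=\tfrac{1-\beta}2F_+(2t).$$
The claim at $2t$ implies $F_-\le F_+\le\rho F_-$ there. The two identities give the same inequalities at $t$. These say that $0\le F_+-F_-\le2\beta M$, which is the claim because $M(t)\le\frac12$.

*Parts 2 and 3.* Appending a digit string $100\cdots0$ or $011\cdots1$ changes $S$ by at most $2$, because all summands after the first alternate in sign. By (7), this gives the bounds on $\varphi(2^{-j})$. The bound on $\varphi(t/4)$ follows by monotonicity.

The first claim of part 3 is immediate from (7). In the second claim, $t$ is $0$, $1$, or the midpoint of a balanced interval. Each interval of depth $N$ adjacent to $t$ therefore has $|S_N|\le h+1$, and so has mass at most $2\lambda^N$.

*Parts 4 and 5.* The function $g(j)=\cos(\pi j/2h)$ vanishes at $\pm h$ and satisfies $g(j-1)+g(j+1)=2\cos(\pi/2h)\,g(j)$. Summing $g(S_n)$ over the balanced intervals of depth $n$ gives
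$$B_n\ge(2\cos(\pi/2h))^n\ge1.9^n .$$
Part 4 follows from $\cos(\pi/2h)\sqrt{1-\beta^2}\ge e^{-9\beta^2}$.

For part 5, take the least $n$ with $1.9^n\ge2t$, so that $n\le1.6\ln t+2.1$. At least half of the balanced intervals remain. Their sum is at least $e^{-9\beta^2n}/(2\sqrt3)\ge\frac15t^{-15\beta^2}$. □

### C Proof of Lemma 4.3

The constants $c,C$ in this proof do not depend on $K$. We choose a small constant $\omega$, then $K$, and finally $\eta_0$, which also ensures $\beta\le1/10$.

*The unperturbed distribution.* Let $A$ be vertical or equal to some $A_f$. Put
$$a_0=(u\times\mu_+)(A),\qquad b_0=(u\times\mu_-)(A),\qquad\sigma_0=1-|a_0+b_0-1|,$$
and $E=|P_+(A)-a_0|+|P_-(A)-b_0|$. Each horizontal section of $A$ is a halfspace, the empty set, or the whole space. Integrating (2) over the sections and using Jensen's inequality gives
$$E\le\tfrac\delta2\sqrt{\min\{a_0,1-a_0\}}+\tfrac\delta2\sqrt{\min\{b_0,1-b_0\}}\le\delta\sqrt{\sigma_0}.\tag{8}$$

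If $A$ is vertical, then $a_0=b_0$. If $A=A_f$, let $e=\int\varphi(|f|)\,du$. By (3) and Lemma 4.2(2), $e\ge c\,\varphi(\|f\|)$, which is positive when $f\neq0$. Only sections with $|z-\frac12|\le\|f\|$ contribute to $E$, so
$$E\le2\delta\varphi(\|f\|)\le C\delta e.\tag{9}$$
Since $|M(\frac12+f)-\frac12|=\varphi(|f|)$, Lemma 4.2(1) gives
$$|a_0+b_0-1|\le2e,\qquad0\le a_0-b_0\le\beta(1-2e)\le\beta\sigma_0.\tag{10}$$

*The perturbed distribution.* Describe $A$ by the coordinates
$$s=Q_+(A)+Q_-(A)-1,\qquad D=Q_+(A)-Q_-(A),$$
and put $\sigma=1-|s|$. Then $\Delta_q$ is a convex function of $(s,D)$ on the square $|D|\le\sigma$. By (5) and (8),
$$|D-(a_0-b_0)|\le\delta\sqrt{\sigma_0}+2\delta^2,\qquad\sigma\ge\sigma_0-\delta\sqrt{\sigma_0}-2\delta^2\ge\tfrac12(\sigma_0-5\delta^2).$$
It follows that
$$D\ge-2\delta,\qquad|D|\le2\beta\sigma+6\delta\sqrt\sigma,\tag{11}$$
where the term $2\beta\sigma$ is absent for vertical $A$. For the second inequality, use (10) and $\sigma_0\le2\sigma+5\delta^2$ when $\sigma\ge\delta^2$, and use $|D|\le\sigma$ otherwise.

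The coordinates of $A_*$ satisfy $|s_*|\le2\delta^2$ and $|D_*-\beta|\le2\delta^2$.

*Splits with little gain.* Since $q\in[\frac15,\frac45]$, we have $w(1-w)\ge\sigma/25$. By Lemma 2.1, $\Delta_q\le CD^2/\sigma$ whenever $\sigma>0$, whereas $\Delta_q\ge c\beta^2$ at $(s_*,D_*)$. Choose $\omega\le1/10$ so small that every point of the square with
$$D^2\le16\,\omega\beta^2\sigma\tag{12}$$
has strictly smaller gain than $A_*$.

Take $K\ge3/\omega$. By (11), condition (12) holds for vertical halfspaces and whenever $\sigma\le\omega$. It also holds when $\sigma\ge\omega$ and $|D|\le4\omega\beta$. Since $D\ge-2\delta\geq-4\omega\beta$, it remains to consider $A=A_f$ with $D>4\omega\beta$.

*Concluding the proof.* By (6), (9) and (10),
$$D_*-D\ge(2\beta-C\delta)e,\qquad|s-s_*|\le(2+C\delta)e .$$
For $K$ large and $\eta_0$ small, these give $D<D_*$ and $|s-s_*|\le(1+\omega)(D_*-D)/\beta$. Extend the ray from $(s_*,D_*)$ through $(s,D)$ until it reaches a point $(s',4\omega\beta)$. For small $\eta_0$,
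$$|s'|\le2\delta^2+(1+\omega)(1-4\omega+2\delta^2/\beta)\le1-\omega .$$
This point lies in the square and satisfies (12). The point $(s,D)$ lies strictly between it and $(s_*,D_*)$. By convexity, $A_f$ has strictly smaller gain than $A_*$. □

### D Proof of Theorem 4.1

*The lower bound.* Use (4) with $r=0$. Maximal gains are attained at every node. Indeed, up to complements and null sets, a split is determined by its cutting heights on finitely many segments, clipped to $[0,1]$. These vectors form a finite union of compact polytopes, on which the gain is continuous.

Call the set of points with height in $I$ the *slab* over $I$. Suppose that a node is, up to null sets, the slab over a balanced interval. Its positive proportion lies in $[\frac14,\frac34]$. By self-similarity, an affine change of the height turns its class-conditional laws into $P_\pm$, and this change maps halfspaces to halfspaces. By Lemma 4.3 with $Q_\pm=P_\pm$, the node can only be split at its middle height.

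By induction from the root, each balanced slab is either an internal node of $T$ or is contained in a leaf. Take the depth given by Lemma 4.2(5). At most $t$ slabs of this depth are internal nodes. Every other balanced slab contributes at least $\frac12\min\{\mu_+(I),\mu_-(I)\}$ to the error. Hence $\mathrm{err}_{\mathcal D}(T)\ge\frac1{10}t^{-15\beta^2}$.

*A potential function.* For the upper bound we use a power of the quantity $\psi(v)=\sqrt{p_+p_-}$ from [KM96], where $p_\pm$ are the class masses at the node $v$. The error of any subtree rooted at $v$ is at most $\psi(v)$, and $\psi$ does not increase along a path.

**Lemma D.1** *Let $a,b\in[0,1]$, let $w$ lie between them, and suppose that $(a-b)^2\ge\chi w(1-w)$, where $0<\chi\le1$. Put $\theta=\chi/120$, $\alpha=\sqrt{ab}$ and $\alpha'=\sqrt{(1-a)(1-b)}$. Then $\alpha^{1-\theta}+\alpha'^{\,1-\theta}\le1$.*

**Proof** By symmetry we may assume $b\le a$ and $a+b\le1$. The case $b=0$ is trivial. We have $w(1-w)\ge b/2$, and
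$$\Lambda:=1-\alpha-\alpha'\ge\tfrac12(\sqrt a-\sqrt b)^2 .$$
If $a\le4b$, then $\Lambda\ge(a-b)^2/(18b)\ge\chi/36$. If $a>4b$, then $\Lambda\ge a/8$ and $\alpha^2=ab\le2a^3/\chi$. In both cases $\Lambda\ge\chi\alpha^{2/3}/36$.

Convexity in the exponent gives $y^{1-\theta}\le(1-3\theta)y+3\theta y^{2/3}$ for $y\in[0,1]$. Therefore
$$\alpha^{1-\theta}+\alpha'^{\,1-\theta}\le1-(1-3\theta)\Lambda+3\theta\alpha^{2/3}\le1.\qquad\square$$

**Lemma D.2** *Let $\mathcal D$ have gap $\eta$, and let $T$ be a greedy tree in which no leaf admits a gain larger than $g$, where $0<g\le C$. Then $\mathrm{err}_{\mathcal D}(T)\le Cg^{c\eta^d}$.*

**Proof** By Lemmas 2.1 and 3.1, every node $v$ admits a gain of at least
$$c\,\eta^{d+1}(p_++p_-)(q(1-q))^2\ge c\,\eta^{d+1}\psi(v)^4.\tag{13}$$
Hence every leaf has $\psi\le\tau:=(Cg\eta^{-d-1})^{1/4}$.

Call a node *fat* if its cell contains an open ball of radius $\eta/(4d)$, and *thin* otherwise. Descendants of thin nodes are thin. By John's theorem, a convex body lies in the concentric $d$-fold dilate of an inscribed ellipsoid. A thin cell therefore lies between two parallel hyperplanes at distance $\eta/2$. After orthogonal projection along their normal, the two classes in the cell remain at distance at least $\eta/2$.

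Lemma 3.1 in dimension $d-1$ now provides a split of a thin node with advantage $c\eta^{d/2}$. By the two bounds of Lemma 2.1, the split of maximal gain satisfies $(a-b)^2\ge c\eta^dw(1-w)$. By Lemma D.1, splitting a thin node does not increase $\sum\psi^{1-\theta}$, where $\theta=c\eta^d$. Consequently the error below a thin node $v$ is at most $\tau^\theta\psi(v)^{1-\theta}$.

Note that $\eta^{-\theta}$ is bounded. If $\tau>1$, the lemma therefore follows from $\mathrm{err}_{\mathcal D}(T)\le\tau^\theta$. Assume $\tau\le1$.

Let $T_0$ be the top part of $T$ obtained by keeping only the splits of fat nodes with $\psi>\tau^{1/8}$. By (13) and the bound on the total gain, $T_0$ has $N_0\le C\eta^{-d-1}\tau^{-1/2}$ leaves. The values of $\psi$ at these leaves sum to at most $1$. By Hölder's inequality, the error of $T$ below the thin leaves of $T_0$ is at most
$$(\tau N_0)^\theta\le C\tau^{\theta/2}.$$
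By volume, $T_0$ has at most $C\eta^{-d}$ fat leaves, and each has $\psi\le\tau^{1/8}$. The error below them is at most
$$\min\{1,C\eta^{-d}\tau^{1/8}\}\le(C\eta^{-d}\tau^{1/8})^\theta\le C\tau^{\theta/8}.$$
The total is at most $Cg^{\theta/32}$. □

*The upper bound.* If the best-first algorithm halts, its error is zero. Otherwise, one of its first $t$ splits has gain at most $(\max G)/t$. Lemma D.2 applies just before that split, and later splits do not increase the error. □

### E Proof of Theorem 4.2

Let $L=\ln(3m)$, and let $\hat{\mathcal D}$ be the empirical distribution.

*The upper bound.* Almost surely $\hat{\mathcal D}$ has gap $\eta$, so Lemma D.2 bounds the training error by $Cm^{-c\eta^d}$. The tree has at most $C\sqrt m$ splits. Trees of this size induce at most $\exp(C\sqrt mL)$ labelings of $2m$ points. By the Vapnik–Chervonenkis inequality, the expected largest difference between their true and training errors is at most $Cm^{-1/4}\sqrt L$. This proves part 1.

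For part 2, we show that the empirical tree follows the horizontal bisections until its cells contain few examples. We then apply a standard two-point argument inside each cell.

*Choosing the scales.* Let $\xi=c_1\delta^2$, where $c_1$ is a small constant chosen below. Let $n$ be the largest positive integer with $m\lambda^n\ge L\xi^{-3}$, or $n=0$ if there is none. Let $N$ be the least integer with $\lambda^{N-n}\le\xi$. Then
$$N\ge n+3,\qquad n\le\log_2m,\qquad m\lambda^n\le3L\xi^{-3}.\tag{14}$$

We use the relative form of the Vapnik–Chervonenkis inequality (see [BBL05, Section 5.1]). For a class of bounded VC dimension, it states that with probability at least $0.9$ every set $B$ in the class satisfies
$$|\hat{\mathcal D}(B)-\mathcal D(B)|\le C\big(\sqrt{\mathcal D(B)L/m}+L/m\big).$$
Call a sample *typical* if this holds for all intersections of at most four halfspaces, paired with either label. If $n\ge1$, then $L/m\le C\xi^2\lambda^N$. For these intersections, a typical sample therefore satisfies
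$$|\hat{\mathcal D}_\pm(B)-\mathcal D_\pm(B)|\le C\xi\,(\mathcal D_\pm(B)+\lambda^N).\tag{15}$$

*Following the bisections.* The *band* of $t$ is the set of heights within $2^{-N}$ of $t$. A hyperplane *lies in* a band if it is the graph of an affine function whose values on $[-1,1]^{d-1}$ belong to that band.

A node *follows* a dyadic interval $I$ if, within $[-1,1]^{d-1}\times[0,1]$, its cell is the region between two hyperplanes lying in the bands of the two endpoints of $I$. The root follows $[0,1]$.

**Lemma E.1** *Let $\mathcal D$ be given by (1) and (4), and let the sample be typical. Suppose a node follows a balanced interval $I$ of depth $j<n$. Then the boundary of every halfspace of maximal empirical gain lies in the band of the midpoint of $I$. If the node is split, its children follow the two halves of $I$.*

**Proof** The constants $C$ in this proof do not depend on $c_1$. Let $R$ be the cell and $\tilde I$ the slab over $I$. By Lemma 4.2(3), $\mathcal D_\pm(\tilde I)$ has order $\lambda^j$, and
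$$\mathcal D_\pm(R\,\triangle\,\tilde I)\le C\lambda^N\le C\xi\lambda^j.\tag{16}$$
Rescale $I$ to $[0,1]$ by self-similarity. The class-conditional laws on $\tilde I$ become $P_\pm$. Let $Q_\pm$ be the rescaled empirical class-conditional laws on $R$.

By (15) and (16), $|Q_\pm(A)-P_\pm(A)|\le C\xi$ for every halfspace $A$, and the empirical positive proportion is within $C\xi$ of $[\frac14,\frac34]$. For small $c_1$ this gives (5) and $q\in[\frac15,\frac45]$.

Now let $\|f\|\ge2^{j-N}$ in the rescaled coordinates, and put $\phi=\varphi(\|f\|)$. Then $\phi\ge\lambda^{N-j}$. Let $B$ be $A_f\setminus A_*$ or $A_*\setminus A_f$, so that $P_\pm(B)\le4\phi$. We claim that
$$|\mathcal D_\pm(B\cap R)-\mathcal D_\pm(B\cap\tilde I)|\le C\xi\phi\lambda^j .$$
If $\|f\|<1/4$, the left side is zero, since on the support $B$ misses the bands of the endpoints. Otherwise $\phi\ge c$, and the claim follows from (16).

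Next apply (15) to $B\cap R$. Since $\lambda^N\le\phi\lambda^j$, the sampling error is also at most $C\xi\phi\lambda^j$. After normalization, $|Q_\pm(B)-P_\pm(B)|\le C\xi\phi$, which implies (6).

By Lemma 4.3, neither a vertical halfspace nor any such $A_f$ or its complement is optimal. This proves the first assertion. The second follows because the bands of the endpoints and the midpoint are disjoint. □

*Two distributions.* Let $r=c_2\xi^3/L^2$, with $c_2$ small. Let $\mathcal D$ and $\mathcal D'$ correspond to the two choices in (1). Call an example *rare* if $x=\pm e_1$.

Draw a sample from $\mathcal D$, and replace $x$ by $-x$ in each rare example while keeping its height and label. The result is a sample from $\mathcal D'$. Let $T$ and $T'$ be the trees grown on the two samples.

Fix a balanced interval $I$ of depth $n$. Let $U$ be the union of $I$ and the bands of the midpoints of its $n$ proper ancestors. By Lemma 4.2(3), $\mu_\pm(U)\le4(n+1)\lambda^n$. By (14), the probability that some rare example has its height in $U$ is at most
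$$4mr(n+1)\lambda^n\le Cc_2\le\tfrac14 .$$
Let $\mathcal E_I$ be the event that there is no such example and that both samples are typical. Then $\mathbf P(\mathcal E_I)\ge1/2$.

Assume $\mathcal E_I$, and descend toward $I$ in both trees. We claim that, until depth $n$ or until one of the trees stops, the two nodes follow the same interval and contain the same indices.

Suppose this holds at some depth $j<n$, and that both nodes are split. By Lemma E.1, all optimal hyperplanes for either sample lie in the middle band. That band contains no rare example. So every hyperplane lying in it induces the same partition of indices in both samples, with the same gain. The optimal partitions therefore coincide, and Definition 3 selects the same one. By (15) and (16), the node contains an example below the band, which identifies the lower child in both trees. This proves the claim.

*Concluding the proof.* Let $J$ be the second quarter of $I$. Then $\mu_\pm(J)\ge c\lambda^n$, and the slab over $J$ lies in every node on the two paths. If either tree stops before depth $n$, it is constant on this slab, and its error there is at least $c\lambda^n$.

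Otherwise, the two nodes at depth $n$ contain the same indices. The corresponding heights lie in $U$, so none of these examples is rare and the two nodes contain identical examples. By locality, the two subtrees are identical.

This common subtree has at most $m$ leaves, all convex. Its prediction along the segment $\{e_1\}\times J$ therefore has at most $m$ breakpoints. Under $\mathcal D$ the segment has label $+1$ and measure $\frac r2\mu_+$. Under $\mathcal D'$ it has label $-1$ and measure $\frac r2\mu_-$.

Rescale $J$ by self-similarity and apply Lemma 4.2(5), discarding the intervals that have a breakpoint in their interior. On each remaining interval the prediction is constant, and hence wrong for one of the two distributions. The two errors on the slab over $J$ thus sum to at least $c\,r\lambda^nm^{-15\beta^2}$.

This last bound holds in both cases. Take expectations and sum over the balanced intervals $I$ of depth $n$. Lemma 4.2(4) and (14) give
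$$\mathbf E\,\mathrm{err}_{\mathcal D}(T)+\mathbf E\,\mathrm{err}_{\mathcal D'}(T')\ge c\,r\,m^{-15\beta^2}e^{-9\beta^2n}\ge c\,\eta^{3d}L^{-2}m^{-28\beta^2}.$$
Finally, $L\le\eta^{-d}(3m)^{\eta^d}$. So one of the two distributions gives expected error at least $c\,\eta^{5d}m^{-C\eta^d}$. □
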